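\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exponential Consistency of Kernel Two-Sample Tests\\ without Sanov's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel two-sample test accepts that two distributions are equal when the maximum mean discrepancy between the two samples is small. Zhu, Chen and Chen found the exact exponential rate at which its type-II error probability decays, and showed that no test of the same level does better. Their proof goes through a two-sample Sanov theorem and a compactness argument in the weak topology. In this note, we obtain the same result by applying Markov's inequality to a single function from the reproducing kernel Hilbert space. The existence of a good enough function follows from a parallelogram identity and the completeness of $L^2$. The proof is short and self-contained, and it works for every bounded measurable characteristic kernel on any measurable space. Unbalanced sample sizes and off-line change detection are treated by the same argument.
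\end{abstract}

\section{Introduction}

In the two-sample problem, one observes $n$ draws from $P$ and $m$ draws from $Q$ and must decide whether $P=Q$, knowing neither distribution. A standard solution compares the maximum mean discrepancy (MMD) between the empirical measures with a threshold \cite{Gretton}. With the type-I error probability held below a level $\alpha$, the quality of the test can be measured by how fast its type-II error probability decays. The main theorem of Zhu, Chen and Chen \cite[Theorem~3]{ZCC} says that, if $n/(n+m)\to c\in(0,1)$, the decay is exponential in $n+m$ with rate
\begin{equation}\label{eq:Dstar}
D^*=\inf_R\ \bigl\{cD(R\|P)+(1-c)D(R\|Q)\bigr\}.
\end{equation}
Here $D$ is the Kullback--Leibler divergence (KLD) and $R$ ranges over probability measures.

The difficult half of this theorem is that the rate is at least $D^*$. The proof in \cite{ZCC} first extends Sanov's theorem to pairs of empirical measures, by counting types on finite alphabets and then passing to Polish spaces through partitions and the $\tau$-topology. It next invokes a theorem that the MMD metrizes weak convergence. Finally, it lets the threshold tend to zero, using lower semi-continuity of the KLD, compactness of its sublevel sets, and a covering argument. The later versions \cite{ZCYC,ZCCY} also rely on the extended Sanov theorem. More recently, Grootveld, Chen and Gandikota \cite{GCG} gave a streamlined derivation of the rate $D^*$, and Ramdas \cite{Ramdas} attained it with a coding test. These two results concern finite alphabets and statistics other than the MMD. We know of no earlier proof for the kernel test on a general space that avoids Sanov's theorem.

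Our first aim is to give such a proof. If the test accepts, then any fixed function $f$ in the reproducing kernel Hilbert space (RKHS) has nearly the same average over the two samples. Markov's inequality bounds the probability of this event by exponential moments of $f$, and it remains to optimize over $f$. Each $f$ tilts $P$ and $Q$ in opposite directions without changing their weighted geometric mean. Along an optimizing sequence the two tilted measures converge, and the first-order condition says that their limits have the same kernel mean embedding. The limits are therefore equal, so both are the geometric mean. This identifies the rate.

Our second aim is to determine what the theorem needs from the kernel. The proof uses no topology on the sample space. In particular, it does not use the metrization theorem quoted in \cite{ZCC}, which has since been found to fail for some bounded continuous characteristic kernels \cite{SBSM}.

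Several ingredients are borrowed. The exponential use of Markov's inequality is the Cram\'er--Chernoff method \cite{Chernoff}. Making a minimizing sequence converge by a parallelogram identity is the idea behind the Hilbert projection theorem and Csisz\'ar's construction of $I$-projections \cite{Csiszar}. The closed form of $D^*$ is known \cite[Theorem~30]{vEH} and is noted for this problem in \cite{GCG}. The two easy parts of the theorem are reproved by the usual methods: the level as in \cite{Gretton}, and the converse by the change of measure from Stein's lemma, as in \cite{ZCC}. What we contribute is the argument for the difficult half. Relatives of its key formula are discussed in Section~\ref{sec:var}.

Section~\ref{sec:pre} defines the test and checks its level. Section~\ref{sec:main} states the results and discusses them, Section~\ref{sec:app} treats change detection, and Section~\ref{sec:con} concludes. The complete proof of the main theorem consists of Lemma~\ref{lem:level} and Appendices~\ref{app:var} and~\ref{app:main}.

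\section{Kernel discrepancy, error probabilities, and test level}\label{sec:pre}

Throughout, $\mathcal X$ is a measurable space, $Pf$ stands for $\int f\,dP$, and logarithms are natural.

\paragraph{Kernel discrepancy}
Let $k$ be a positive definite kernel on $\mathcal X$ with RKHS $\mathcal F$. Our only assumption is the following.
\begin{itemize}
\item[\bf (A)] The kernel is jointly measurable and $k(x,x)\le K$ for all $x$, with $0<K<\infty$. It is also \emph{characteristic}: probability measures $R,R'$ with $Rg=R'g$ for all $g\in\mathcal F$ are equal.
\end{itemize}
This includes the setting of \cite{ZCC}, where $k$ is bounded, continuous and characteristic on a locally compact Polish space. Under {\bf (A)}, every $g\in\mathcal F$ is measurable and $|g|\le\sqrt K\|g\|_{\mathcal F}$. Each probability measure $P$ therefore has a mean embedding $\mu_P\in\mathcal F$, defined by $Pg=\langle g,\mu_P\rangle_{\mathcal F}$. The MMD is
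\[
d_k(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal F}=\sup_{\|g\|_{\mathcal F}\le1}|Pg-Qg|.
\]

\paragraph{Error probabilities}
Let $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_m\sim Q$ be independent, with empirical measures $\hat P_n$ and $\hat Q_m$, and put $N=n+m$. A test of $H_0:P=Q$ is a measurable acceptance region $\mathcal A_{n,m}\subset\mathcal X^N$. It has \emph{level} $\alpha\in(0,1)$ if $R^N(\mathcal A_{n,m})\ge1-\alpha$ for every probability measure $R$. It has \emph{asymptotic level} $\alpha$ if $\liminf R^N(\mathcal A_{n,m})\ge1-\alpha$ for every $R$. For $P\ne Q$, its type-II error probability is
\[
\beta_{n,m}=(P^n\times Q^m)(\mathcal A_{n,m}).
\]
Limits are taken along an arbitrary sequence of sample sizes with $n,m\to\infty$.

\paragraph{Test level}
The kernel test of \cite{ZCC} accepts when $d_k(\hat P_n,\hat Q_m)\le\gamma_{n,m}$, where
\begin{equation}\label{eq:gamma}
\gamma_{n,m}=\Bigl(\sqrt{K/n}+\sqrt{K/m}\Bigr)\Bigl(2+\sqrt{2\log(2/\alpha)}\Bigr).
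\end{equation}
To check its level we use McDiarmid's inequality \cite{McDiarmid}. If $T$ is a function of independent variables, and changing the $i$th variable changes $T$ by at most $b_i$, then $\mathbf P(T>\mathbf ET+\epsilon)\le\exp(-2\epsilon^2/\sum_ib_i^2)$ for $\epsilon>0$.

\begin{lemma}[cf.~\cite{Gretton}]\label{lem:level}
Assume {\bf (A)} and $P=Q$, and let $s=\sqrt{K/n+K/m}$. For every $t>0$,
\[
\mathbf P\bigl(d_k(\hat P_n,\hat Q_m)>(1+t)s\bigr)\le e^{-t^2/2}.
\]
\end{lemma}
\begin{proof}
The statistic is $T=\|\frac1n\sum_ik(x_i,\cdot)-\frac1m\sum_jk(y_j,\cdot)\|_{\mathcal F}$. Expanding the square gives
$\mathbf ET^2=(\frac1n+\frac1m)(\mathbf Ek(x_1,x_1)-\|\mu_P\|_{\mathcal F}^2)\le s^2$, so $\mathbf ET\le s$. Changing one $x_i$ changes $T$ by at most $2\sqrt K/n$, and changing one $y_j$ changes it by at most $2\sqrt K/m$. Apply McDiarmid's inequality with $\sum_ib_i^2=4s^2$ and $\epsilon=ts$.
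\end{proof}

For $t=\sqrt{2\log(1/\alpha)}$ we have $(1+t)s\le\gamma_{n,m}$. Hence the kernel test has level $\alpha$ for all $n$ and $m$.

\section{Main results}\label{sec:main}

We begin with the formula that replaces the extended Sanov theorem, and then derive the error exponent and its optimality.

\subsection{A variational formula over the RKHS}\label{sec:var}

Let $p$ and $q$ be the densities of $P$ and $Q$ with respect to $\nu=P+Q$. Let $V=\{g+b:g\in\mathcal F,\ b\in\mathbb R\}$, which is a vector space of bounded measurable functions. For $c\in(0,1)$ and $f\in V$, define
\[
\Phi_c(f)=c\,Pe^{(1-c)f}+(1-c)\,Qe^{-cf},\qquad Z_c=\int p^cq^{1-c}\,d\nu.
\]

\begin{theorem}[Variational formula]\label{thm:var}
Under {\bf (A)}, $\ \inf_{f\in V}\Phi_c(f)=Z_c$ for all $P$, $Q$ and $c\in(0,1)$.
\end{theorem}

We prove this in Appendix~\ref{app:var}, by passing to the limit along a minimizing sequence and differentiating once.

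With all bounded measurable functions in place of $V$, the formula is a form of the R\'enyi--Donsker--Varadhan formula of Birrell et al.\ \cite{BDKRW}. On compact metric spaces, the R\'enyi divergence is also recovered from measure-determining function classes in \cite{BPDKR}, through Fenchel--Rockafellar duality. The practice of adjoining constants to a characteristic RKHS comes from \cite{FBJ}, where $V$ is shown to be dense in $L^2$. Ramdas \cite{Ramdas} uses that density to minimize the logistic loss, which is Lipschitz. Exponential moments are not continuous in $L^2$, so we argue differently and never approximate the log-likelihood ratio.

\subsection{Exact type-II error exponent}

The next statement contains \cite[Theorem~3]{ZCC}. It drops the topological assumptions and the requirement $D^*<\infty$, and it has a limit in place of a lower limit.

\begin{theorem}\label{thm:main}
Assume {\bf (A)}, let $0<\alpha<1$, and let $n/N\to c\in(0,1)$. The kernel test with threshold \eqref{eq:gamma} has level $\alpha$, and for all $P\ne Q$,
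\[
\lim_{n,m\to\infty}-\frac1N\log\beta_{n,m}=D^*=-\log Z_c\in(0,\infty].
\]
\end{theorem}
\begin{proof}
The level was checked in Section~\ref{sec:pre}. The equalities follow from the chain
\begin{equation}\label{eq:chain}
D^*\ \overset{(a)}{\le}\ -\log Z_c\ \overset{(b)}{\le}\ \liminf-\frac1N\log\beta_{n,m}\ \le\ \limsup-\frac1N\log\beta_{n,m}\ \overset{(c)}{\le}\ D^*.
\end{equation}
For $(a)$ we insert the normalized geometric mean of $P$ and $Q$ into \eqref{eq:Dstar}. Step $(b)$ is Markov's inequality combined with Theorem~\ref{thm:var}, and $(c)$ is a change of measure. Appendix~\ref{app:main} carries out these three steps. Finally, $Z_c<1$ because $p^cq^{1-c}\le cp+(1-c)q$, with strict inequality where $p\neq q$.
\end{proof}

\subsection{Optimality and other exponentially consistent tests}

Step $(b)$ uses only that the threshold vanishes, and step $(c)$ uses only the level. Each therefore applies to other tests. The resulting statement contains \cite[Theorems~4 and~5]{ZCC}, including the case of unbalanced samples.

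\begin{theorem}\label{thm:other}
Assume {\bf (A)} and $P\ne Q$, and let $\mathcal A_{n,m}$ be any test.
\begin{itemize}
\item[(i)] Suppose $\mathcal A_{n,m}\subset\{d_k(\hat P_n,\hat Q_m)\le\gamma'_{n,m}\}$ for some numbers $\gamma'_{n,m}\to0$. If $n/N\to c\in(0,1)$, then $\liminf-\frac1N\log\beta_{n,m}\ge D^*$. If $n/m\to\infty$, then $\liminf-\frac1m\log\beta_{n,m}\ge D(P\|Q)$.
\item[(ii)] Suppose the test has asymptotic level $\alpha\in(0,1)$. If $n/N\to c\in(0,1)$, then $\limsup-\frac1N\log\beta_{n,m}\le D^*$. If $n/m\to\infty$, then $\limsup-\frac1m\log\beta_{n,m}\le D(P\|Q)$.
\end{itemize}
\end{theorem}
\begin{proof}
For $n/N\to c\in(0,1)$, Appendix~\ref{app:main} is written in this generality. The case $n/m\to\infty$ is proved in Appendix~\ref{app:other}.
\end{proof}

In both regimes, then, the kernel test has the largest exponent among tests of asymptotic level $\alpha$.

\subsection{Discussions}

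\paragraph{Weak convergence}
The hypotheses of \cite{ZCC} do not force $d_k$ to metrize weak convergence \cite{SBSM}. A simple example, found in \cite{Foundations}, takes $\mathcal X=\{0,1,2,\dots\}$ with $k(i,i)=i^{-2}$ for $i\ge1$ and $k=0$ otherwise. This kernel is bounded, continuous and characteristic. Yet $d_k(\delta_i,\delta_0)=1/i\to0$, while $\delta_i$ does not converge weakly. The issue does not arise for the Gaussian kernel on $\mathbb R^d$. Theorem~\ref{thm:main} confirms that the conclusion of \cite{ZCC} holds for all the kernels for which it was stated.

\paragraph{Role of the kernel}
Taking $c=n/N$ in Eq.~\eqref{eq:markov} below gives a bound at every sample size. For each $f=g+b\in V$,
\[
\beta_{n,m}\le\exp\Bigl(\frac{nm}{N}\,\gamma_{n,m}\|g\|_{\mathcal F}\Bigr)\,\Phi_{n/N}(f)^N.
\]
For fixed $f$, the first factor is $e^{O(\sqrt N)}$. Every characteristic kernel can bring $\Phi_c$ close to $Z_c$, and kernels differ in the norm $\|g\|_{\mathcal F}$ needed to do so.

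\paragraph{Other statistics}
Let $\mathcal G$ be any class of bounded measurable functions that separates probability measures. The proof of Theorem~\ref{thm:other}(i) also applies to the statistic $\sup_{g\in\mathcal G}|\hat P_ng-\hat Q_mg|$. One takes $V$ to be the span of $\mathcal G$ and the constants, and for $g=\sum_ia_ig_i$ with $g_i\in\mathcal G$ one replaces $\|g\|_{\mathcal F}$ by $\sum_i|a_i|$. The Kolmogorov--Smirnov and bounded Lipschitz distances on $\mathbb R^d$ are examples.

\section{Application to change detection}\label{sec:app}

We recover the off-line change detection result of \cite[Theorem~6]{ZCC}, with the threshold supplied by Lemma~\ref{lem:level}. Let $z_1,\dots,z_n$ be independent. Under $H_0$ they share one unknown distribution. Under $H_1$ the first $t$ have distribution $P$ and the rest have distribution $Q\ne P$, with $t$ also unknown. Let $T_i$ be the MMD between the empirical measures of $z_1,\dots,z_i$ and $z_{i+1},\dots,z_n$.

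\begin{theorem}\label{thm:change}
Assume {\bf (A)} and $0<\alpha<1$. Let $1\le a_n\le b_n<n$ be integers with $a_n/n\to a$ and $b_n/n\to b$, and suppose $t/n\to c$, where $0<a<c<b<1$. Put
\[
\gamma_n=\Bigl(1+\sqrt{2\log(n/\alpha)}\Bigr)\max_{a_n\le i\le b_n}\sqrt{\frac Ki+\frac K{n-i}}.
\]
The test that accepts $H_0$ when $\max_{a_n\le i\le b_n}T_i\le\gamma_n$ has level $\alpha$, and its type-II error probability $\beta_n$ satisfies $-\frac1n\log\beta_n\to D^*$. No level $\alpha$ test has a larger exponent.
\end{theorem}
\begin{proof}
Under $H_0$, Lemma~\ref{lem:level} gives $\mathbf P(T_i>\gamma_n)\le\alpha/n$ for each $i\in[a_n,b_n]$, and a union bound gives the level. For large $n$, acceptance implies $T_t\le\gamma_n$. Since $\gamma_n\to0$, Theorem~\ref{thm:other}(i) gives the lower bound on the exponent. Any level $\alpha$ change detector is also a level $\alpha$ two-sample test with sample sizes $t$ and $n-t$, so Theorem~\ref{thm:other}(ii) gives the upper bound.
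\end{proof}

\section{Conclusion}\label{sec:con}

The optimal type-II error exponent of the kernel two-sample test follows from a scalar Chernoff bound optimized over the RKHS. The characteristic property is used once, to show that two limiting tilted measures coincide. Large deviations of empirical measures and the weak topology play no part, and so the result holds on every measurable space that carries a bounded measurable characteristic kernel.

\appendix
\section*{Appendix}

\section{Proof of the variational formula}\label{app:var}

Let $I=\inf_V\Phi_c\in[0,1]$. For $f\in V$, define the tilted densities $p_f=pe^{(1-c)f}$ and $q_f=qe^{-cf}$. Then
\begin{equation}\label{eq:tilt}
\Phi_c(f)=\int\bigl(cp_f+(1-c)q_f\bigr)\,d\nu,\qquad p_f^{\,c}\,q_f^{1-c}=p^cq^{1-c}.
\end{equation}

\paragraph{The tilted densities converge}
For $f,h\in V$ we have $\sqrt{p_fp_h}=p_{(f+h)/2}$, and likewise for $q$. Expanding the squares in $L^2(\nu)$ gives
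\[
c\,\bigl\|\sqrt{p_f}-\sqrt{p_h}\bigr\|_2^2+(1-c)\bigl\|\sqrt{q_f}-\sqrt{q_h}\bigr\|_2^2
=\Phi_c(f)+\Phi_c(h)-2\Phi_c\Bigl(\frac{f+h}2\Bigr)\le\Phi_c(f)+\Phi_c(h)-2I.
\]
Choose $f_j\in V$ with $\Phi_c(f_j)\to I$. Then $\sqrt{p_{f_j}}$ and $\sqrt{q_{f_j}}$ are Cauchy, hence convergent, in $L^2(\nu)$. Their squares therefore converge in $L^1(\nu)$, say $p_{f_j}\to u$ and $q_{f_j}\to v$ with $u,v\ge0$. Along a subsequence both converge almost everywhere, so \eqref{eq:tilt} gives
\begin{equation}\label{eq:limit}
I=\int\bigl(cu+(1-c)v\bigr)\,d\nu,\qquad u^cv^{1-c}=p^cq^{1-c}\quad\text{a.e.}
\end{equation}

\paragraph{The two limits agree}
Fix $h\in V$. Since $h$ is bounded, for every real $t$ we have
\[
I\le\lim_{j\to\infty}\Phi_c(f_j+th)=\int\bigl(cu\,e^{(1-c)th}+(1-c)v\,e^{-cth}\bigr)\,d\nu,
\]
with equality at $t=0$. The derivative of the right side at $t=0$ exists by dominated convergence, and it must vanish. Thus
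\[
\int hu\,d\nu=\int hv\,d\nu\qquad\text{for all }h\in V.
\]
Taking $h=1$ shows that $u$ and $v$ have the same integral $M$. If $M=0$, both vanish almost everywhere. If $M>0$, then $u/M$ and $v/M$ are probability densities that give the same mean to every $h\in\mathcal F$, and $k$ is characteristic. In either case $u=v$ almost everywhere. By \eqref{eq:limit}, $u=v=p^cq^{1-c}$ almost everywhere and $I=Z_c$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove the three marked inequalities in \eqref{eq:chain}.

\paragraph{(a) The geometric mean}
We may assume $Z_c>0$. Let $R$ have density $r=p^cq^{1-c}/Z_c$. On $\{r>0\}$,
\[
c\log\frac rp+(1-c)\log\frac rq=-\log Z_c.
\]
The negative parts of the two logarithms are at most $p/r$ and $q/r$, so they are $R$-integrable. Integrating against $R$ gives $D^*\le cD(R\|P)+(1-c)D(R\|Q)=-\log Z_c$.

\paragraph{(b) Lower bound on the exponent}
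Here we use only that $d_k(\hat P_n,\hat Q_m)\le\gamma_{n,m}$ on $\mathcal A_{n,m}$ and that $\gamma_{n,m}\to0$. Fix $f=g+b\in V$, with $g\in\mathcal F$ and $b\in\mathbb R$, and set
\[
S=(1-c)\sum_{i=1}^nf(x_i)-c\sum_{j=1}^mf(y_j)=cm\,\bigl(\hat P_ng-\hat Q_mg\bigr)+(n-cN)\,\hat P_nf.
\]
On $\mathcal A_{n,m}$ we have $S\ge-\delta_{n,m}$, where
\[
\delta_{n,m}=cm\,\gamma_{n,m}\|g\|_{\mathcal F}+|n-cN|\sup|f|=o(N).
\]
Markov's inequality for $e^S$, together with independence, gives
\begin{equation}\label{eq:markov}
\beta_{n,m}\le e^{\delta_{n,m}}\,\mathbf Ee^S=e^{\delta_{n,m}}\bigl(Pe^{(1-c)f}\bigr)^n\bigl(Qe^{-cf}\bigr)^m.
\end{equation}
Taking $N$th roots and using the weighted arithmetic--geometric mean inequality, we get
\[
\limsup\beta_{n,m}^{1/N}\le\bigl(Pe^{(1-c)f}\bigr)^c\bigl(Qe^{-cf}\bigr)^{1-c}\le\Phi_c(f).
\]
This holds for every $f\in V$. Hence $\limsup\beta_{n,m}^{1/N}\le Z_c$ by Theorem~\ref{thm:var}, which is $(b)$.

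\paragraph{(c) Upper bound on the exponent}
Here we use only that the test has asymptotic level $\alpha$. We may assume $D^*<\infty$. Given a real number $d>D^*$, choose $R$ with $cD(R\|P)+(1-c)D(R\|Q)<d$. Both divergences are finite, so $R^N$ has density $e^L$ with respect to $P^n\times Q^m$, where
\[
L=\sum_{i=1}^n\log\frac{dR}{dP}(x_i)+\sum_{j=1}^m\log\frac{dR}{dQ}(y_j).
\]
Under $R^N$ the summands are integrable, with means $D(R\|P)$ and $D(R\|Q)$. The weak law of large numbers gives $R^N(L\le Nd)\to1$. Therefore
\[
e^{Nd}\beta_{n,m}\ge\int_{\mathcal A_{n,m}\cap\{L\le Nd\}}e^L\,d(P^n\times Q^m)=R^N\bigl(\mathcal A_{n,m}\cap\{L\le Nd\}\bigr)\ge1-\alpha-o(1).
\]
Thus $\limsup-\frac1N\log\beta_{n,m}\le d$, and letting $d\downarrow D^*$ proves $(c)$. \qed

\section{Proof of Theorem~\ref{thm:other} for unbalanced samples}\label{app:other}

This appendix is not needed for Theorem~\ref{thm:main}. Assume $n/m\to\infty$.

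\paragraph{Lower bound}
Fix any $c\in(0,1)$ and $f=g+b\in V$. Markov's inequality for $\exp\bigl(cm(\hat P_nf-\hat Q_mf)\bigr)$ gives
\[
\beta_{n,m}\le e^{cm\gamma'_{n,m}\|g\|_{\mathcal F}}\bigl(Pe^{cmf/n}\bigr)^n\bigl(Qe^{-cf}\bigr)^m.
\]
Eventually $\theta=cm/((1-c)n)\le1$, and then $Pe^{cmf/n}\le(Pe^{(1-c)f})^\theta$ by Jensen's inequality. Hence
\[
\beta_{n,m}\le e^{o(m)}\Bigl[\bigl(Pe^{(1-c)f}\bigr)^c\bigl(Qe^{-cf}\bigr)^{1-c}\Bigr]^{m/(1-c)}\le e^{o(m)}\,\Phi_c(f)^{m/(1-c)}.
\]
By Theorem~\ref{thm:var},
\[
\liminf-\frac1m\log\beta_{n,m}\ge\frac{-\log Z_c}{1-c}\ge\frac{1-Z_c}{1-c}=\int\frac{1-(q/p)^{1-c}}{1-c}\,dP.
\]
As $c\uparrow1$, the integrand increases to $\log(p/q)$, and it is bounded below by the $P$-integrable function $1-q/p$. By monotone convergence, the right side tends to $D(P\|Q)$.

\paragraph{Upper bound}
We may assume $D(P\|Q)<\infty$. Take $R=P$ in part (c) of Appendix~\ref{app:main}, so that $L=\sum_j\log\frac{dP}{dQ}(y_j)$. For $d>D(P\|Q)$ we have $P^N(L\le md)\to1$. The last display of that part, with $md$ in place of $Nd$, gives $e^{md}\beta_{n,m}\ge1-\alpha-o(1)$. Letting $d\downarrow D(P\|Q)$ finishes the proof. \qed

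\end{document}
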